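# Nonparametric estimation of the jump function of a Hawkes-driven diffusion at a fixed sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar diffusion whose jumps are driven by a multidimensional Hawkes process. The diffusion is sampled $n$ times with a step $\Delta$ that need not tend to zero, and the jump times are recorded exactly. We ask what the position of the jumps inside the sampling intervals is worth. For order-preserving jumps, we estimate a jump function of regularity $s>1$ with squared risk of order $n^{-2s/(2s+1)}$, the rate of direct regression. The drift, the volatility and the Hawkes parameters are unknown and are never estimated. This rate is minimax, both for fixed $\Delta$ and for $\Delta$ decreasing slowly. If only the number of jumps in each interval is kept, then at fixed $\Delta$ no estimator has a rate exponent above $2s/(2s+3)$. Exact jump times therefore remove the ill-posedness of this low frequency problem.

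*Keywords:* Jump-diffusion. Hawkes process. Low frequency data. Minimax rate.

**AMS Classification:** 62G05, 62M05, 60G55.

## 1 Introduction

This paper deals with the jump function $a$ in the equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\sum_{j=1}^M dN^{(j)}_t. \tag{1.1}$$
Here $N$ is a Hawkes process and $W$ is an independent Brownian motion. Dion and Lemler (2019) estimate $b$ when $a$ and $\sigma$ are known and $\Delta\to0$. Their data are the samples $X_0,X_\Delta,\dots,X_{n\Delta}$ and the whole path of $N$ on $[0,T]$, where $T=n\Delta$. We keep these data, let all three coefficients be unknown, and allow $\Delta$ to be fixed.

### 1.1 Motivation

In the neuronal interpretation, $X$ is a membrane potential and $N$ collects the spikes of surrounding neurons. The function $a$ describes the response to one spike. The two signals come from different recording systems (Bonnet et al., 2022), so the spike times are not tied to the grid on which $X$ is read.

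The estimator implemented by Dion and Lemler uses $N$ only through the counts $N_{(k+1)\Delta}-N_{k\Delta}$. It is natural to wonder whether the remaining information can change a rate of convergence. At fixed $\Delta$ this seems unlikely, because the process is never seen both just before and just after the same jump. We show that it does change the rate.

### 1.2 State of the art

The ergodicity of (1.1) is studied by Dion, Lemler and Löcherbach (2019). The closest statistical work is Amorino et al. (2022), which extends the Lévy case of Schmisser (2019). They estimate $\sigma^2$ and $\sigma^2+a^2f$, where $f$ is the conditional mean of the intensity given $X$, and recover $a^2$ as a quotient. Their method needs $\Delta\to0$, and its rate is governed by $T$. It does not need the monotonicity that we assume. Clément, Delattre and Gloter (2014) give the efficiency bound for individual jumps at high frequency.

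At fixed $\Delta$, estimating the coefficients of a diffusion is an ill-posed problem. Gobet, Hoffmann and Reiß (2004) obtain the squared rate $n^{-2s/(2s+3)}$ for the volatility. Chorowski and Trabs (2016) extend their analysis to random sampling times. We know of no earlier rate for the jump function of (1.1) at fixed $\Delta$.

Our construction borrows two ideas. Recovering a monotone effect by matching quantiles goes back to Doksum (1974), and Frandsen, Frölich and Melly (2012) compare quantiles on the two sides of a discontinuity. The inversion of a non-monotone estimate by rearrangement comes from Dette, Neumeyer and Pilz (2006) and Chernozhukov, Fernández-Val and Galichon (2010).

### 1.3 Main contribution

Some samples happen to fall shortly before a jump, and others shortly after a different jump. By stationarity, they inform on the laws of $X$ before and after a typical jump. The map $x\mapsto x+a(x)$ transports the first law to the second.

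A kernel estimator with spatial resolution $h$ would keep the $nh^2$ samples within time $h^2$ of a jump, and would have variance of order $1/(nh^2)$. We give each spatial resolution its own time window, which lowers the variance to $1/(nh)$. We prove three results.

1. The squared risk is at most $C(n^{-2s/(2s+1)}+\ln n/T)$, uniformly in $\Delta\le1$ (Theorem 3.1).
2. No estimator improves on $n^{-2s/(2s+1)}$, even when $b$, $\sigma$ and the law of $N$ are known (Theorem 4.1).
3. With the counts alone and fixed $\Delta$, no estimator achieves $n^{-\varrho}$ with $\varrho>2s/(2s+3)$ (Theorem 4.2).

### 1.4 Plan of the paper

Section 2 gives the framework. The estimator is studied in Section 3 and the lower bounds are stated in Section 4. Section 5 is a discussion. The proofs are in Section 6, and the classical results that they use are stated in the Appendix.

## 2 Framework and assumptions

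### 2.1 The Hawkes process

The process $N$ is stationary on $\mathbb R$, with intensities
$$\lambda^{(j)}_t=\xi_j+\sum_{i=1}^M\int_{-\infty}^{t-}c_{i,j}e^{-\alpha(t-u)}dN^{(i)}_u,\qquad \xi_j>0,\quad c_{i,j}\ge0,\quad \alpha>0 .$$
The matrix $H=(c_{i,j}/\alpha)$ has spectral radius less than one. These parameters are fixed throughout. We write $\mathcal T$ for the set of jump times of all components.

### 2.2 General model assumptions

Fix a regularity $s>1$, an integer $m>s$ and a constant $K\ge2$. With $r=\lceil s\rceil-1$, let $\|\varphi\|_s$ be the sum of $\|\varphi^{(i)}\|_\infty$ over $i\le r$ and of the $(s-r)$-Hölder seminorm of $\varphi^{(r)}$.

**Assumption 2.1.** The triple $(b,\sigma,a)$ belongs to the class $\Theta$ defined by the following conditions.

1. The functions $b$ and $\sigma$ are $\mathcal C^{2m}$, and their derivatives of orders $1,\dots,2m$ are bounded by $K$.
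2. For all $x$, $K^{-1}\le\sigma(x)\le K$ and $xb(x)\le K-x^2/K$. Moreover $|b(0)|\le K$.
3. $\|a\|_s\le K$ and $1+a'\ge K^{-1}$.

The last condition makes the jump map $g(x)=x+a(x)$ increasing.

We estimate $a$ on a compact interval $A$ of positive length, and $\|\cdot\|$ denotes the norm of $\mathbb L^2(A)$. The interval $B=A+[-K,K]$ contains $g(A)$. The time unit is chosen so that $\Delta\le1$. Unless stated otherwise, the positive constants $C,c,\theta$ depend only on $s,m,K,A$, the Hawkes parameters, and the quantities $\phi,p$ chosen in Section 3.1.

### 2.3 First results on the model

Exponential mixing for given coefficients is due to Dion, Lemler and Löcherbach (2019). We need constants that are uniform over $\Theta$.

**Proposition 2.2.** *The pair $(X,\lambda)$ has a unique stationary law, under which $\mathbb E\sup_{t\in[0,1]}|X_t|\le C$. Let $\zeta$ be a bounded function of $X$ and of the points of $N$ on $(-\infty,0]$, and let $\zeta'$ be such a function on $[t,\infty)$. Then*
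$$|\mathrm{Cov}(\zeta,\zeta')|\le Ce^{-\theta t}\|\zeta\|_\infty\|\zeta'\|_\infty .$$

From now on the process is stationary. Call a jump time $\tau$ *isolated* if $\mathcal T\cap[\tau-1,\tau+1]=\{\tau\}$, and let $\mathcal I$ be the set of isolated times. For $|u|\le1$ put
$$F(u,z)=\mathbb E\sum_{\tau\in\mathcal I\cap(0,1]}\mathbf 1\{X_{\tau+u}\le z\}.$$
Let $F_+=F(0,\cdot)$, and define $F_-$ in the same way with $X_{\tau-}$.

**Proposition 2.3.** *We have*
$$F_+(g(x))=F_-(x)\qquad\text{for all }x. \tag{2.1}$$
*Moreover $F_+'\ge c$ on $B$, $\|F_\pm\|_s\le C$, and $\|F(u,\cdot)\|_s\le C$ for $|u|\le1/2$.*

## 3 Estimation procedure of the jump function

### 3.1 Non-adaptive estimator

Choose $\phi\in\mathcal C_c^\infty((0,1/2))$ with $\int\phi=1$ and $\int t^i\phi(t)\,dt=0$ for $1\le i\le m$. Set
$$\Phi(z)=\int_{-\infty}^z\phi,\qquad\psi_0=\Phi,\qquad\psi_j(z)=\Phi(2^jz)-\Phi(2^{j-1}z)\quad(j\ge1).$$
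The sum $\sum_{j\le J}\psi_j=\Phi(2^J\cdot)$ is a smoothed indicator of $[0,\infty)$.

Fix $p$ with $1<p<2-s/m$. Given a maximal level $J$, the time window at level $j\le J$ is
$$w_j=4^{-J}\,2^{p(J-j)}\le1 .$$
With $\mathcal K=\{k:2\le k\Delta\le T-2\}$, define
$$\widehat F_\pm(z)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\sum_{j=0}^J\sum_{\tau\in\mathcal I}\frac1{w_j}\,\phi\Big(\pm\frac{k\Delta-\tau}{w_j}\Big)\,\psi_j(z-X_{k\Delta}).$$
This depends on $N$ only through its restriction to $[0,T]$. We solve the empirical version of (2.1) by rearrangement:
$$\widehat a_J(x)=\min B+\mathrm{Leb}\{z\in B:\widehat F_+(z)<\widehat F_-(x)\}-x,\qquad x\in A .$$

### 3.2 Risk bound

**Theorem 3.1.** *If $\Delta\le1$, $T\ge10$ and $4^J\le n$, then*
$$\sup_\Theta\mathbb E\|\widehat a_J-a\|^2\le C\Big(2^{-2Js}+\frac{2^J}{n}+\frac{\ln n}{T}\Big).$$
*For $2^J\asymp n^{1/(2s+1)}$, the bound is $C(n^{-2s/(2s+1)}+\ln n/T)$.*

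The first term is the squared bias and the second is the main variance term. The third comes from the dependence between samples and is negligible at fixed $\Delta$. There is no discretization bias.

The main variance term involves the number $n$ of samples, although there are only about $T$ jumps. When $\Delta\to0$ and $\ln n=o(T^{1/(2s+1)})$, the risk is therefore $o(T^{-2s/(2s+1)})$.

### 3.3 Adaptation procedure

The level can be chosen by the method of Lepski (1991). Let $\mathrm{pen}(J)=(\ln n)^2(2^J/n+\ln n/T)$. Among the levels with $4^J\le n$, let $\widehat J$ be the smallest $J$ such that $\|\widehat a_J-\widehat a_{J'}\|^2\le\mathrm{pen}(J')$ for all such levels $J'\ge J$.

**Corollary 3.2.** *Let $n\ge64$ and $T\ge10$. For every $s\in(1,m(2-p))$ and every triple in $\Theta$, with probability at least $1-C/\ln n$,*
$$\|\widehat a_{\widehat J}-a\|^2\le6(\ln n)^2\Big(n^{-2s/(2s+1)}+\frac{\ln n}T\Big).$$

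## 4 Lower bounds

Let $\Theta_0$ be the subset of $\Theta$ where $b(x)=-2x$ and $\sigma=1$. Both results hold for every Hawkes process of Section 2.1.

**Theorem 4.1.** *There is $n_0$ such that, for all $n\ge n_0$ and $\Delta\le1$,*
$$\inf_{\widehat a}\sup_{\Theta_0}\mathbb E\|\widehat a-a\|^2\ge c\,n^{-2s/(2s+1)},$$
*where the infimum is over all estimators based on $(X_{k\Delta})_{0\le k\le n}$ and the path of $N$.*

The minimax risk over $\Theta$ is thus of exact order $n^{-2s/(2s+1)}$ whenever $n^{-1/(2s+1)}\ln n\le\Delta\le1$.

**Theorem 4.2.** *Fix $\Delta\le1$. For every $\varrho>2s/(2s+3)$,*
$$n^{\varrho}\,\inf_{\widetilde a}\sup_{\Theta_0}\mathbb E\|\widetilde a-a\|^2\longrightarrow\infty,$$
*where the infimum is over all estimators based on $(X_{k\Delta},N_{k\Delta}-N_0)_{0\le k\le n}$.*

The gap has a simple explanation. Perturb $a$ by a function of size $\varepsilon$ that oscillates on the scale $h$. The law of a sample taken $u$ time units after a jump then moves by at most about $\varepsilon\kappa(u)$, where $\kappa(u)=h/(h^2+u)$. If $u$ is known, the information per sample is governed by $\int_0^1\kappa^2\approx1$. If $u$ is hidden, the laws are averaged before they are compared, and it is governed by $(\int_0^1\kappa)^2$, which is $h^2$ up to logarithms.

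## 5 Discussion

At a fixed sampling step, exact jump times turn the estimation of an order-preserving jump function into a problem with the direct regression rate. Several questions remain.

The condition $1+a'\ge K^{-1}$ excludes resets. One example is $a(x)=\min(|x|,5)$, used in the simulations of Dion and Lemler, which sends $[-5,0]$ to a single point. Quantile matching as analysed here does not cover this case.

We do not prove that the exponent $2s/(2s+3)$ is attained from the counts. We also do not determine the minimax rate for $\Delta$ below $n^{-1/(2s+1)}\ln n$.

Finally, we have not tried to minimize the smoothness required of $b$ and $\sigma$. The constants deteriorate when isolated jumps are rare, so in practice the isolation radius should be adapted to the activity of $N$.

## 6 Proofs

Constants may change from line to line. Since $N$ is autonomous and independent of $W$, conditionally on $N$ the process $X$ is Markov. It moves by $g$ at the times of $\mathcal T$. Between them it follows the diffusion with generator $L=\frac12\sigma^2\partial^2+b\partial$ and semigroup $(P_t)$.

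### 6.1 Preliminary result

Put $Y_t=\lambda_{t+}-\xi$ and $|Y|=\sum_jY^{(j)}$. Let $\beta=(I-H)^{-1}\mathbf 1$, whose entries are at least $1$, and let $U=1+\beta\cdot Y$. A jump of type $i$ increases $U$ by $\alpha(\beta_i-1)$. Hence the generator $\mathcal L$ of $(X,Y)$ satisfies
$$\mathcal LU=-\alpha|Y|+\alpha\sum_i\xi_i(\beta_i-1). \tag{6.1}$$

For $\tau\in\mathcal T\cap(0,\Delta)$, let $v_\tau$ and $u_\tau$ be the distances from $\tau$ to the previous and the next point of $\mathcal T\cup\{0,\Delta\}$.

**Lemma 6.1.** *For every $q\ge1$ and every measurable $\varphi\ge0$,*
$$\mathbb E\sum_{\tau_1<\dots<\tau_q}\varphi(\tau_1,\dots,\tau_q)\le C_q\int_{\mathbb R^q}\varphi. \tag{6.2}$$
*With sums over $\mathcal T\cap(0,\Delta)$,*
$$\mathbb E\sum_\tau\big(\varphi(u_\tau)+\varphi(v_\tau)\big)\le C\int_0^\Delta\varphi,\qquad
\mathbb E\sum_\tau\varphi(u_\tau+v_\tau)\le C\Delta\varphi(\Delta)+C\int_0^\Delta t\varphi(t)\,dt. \tag{6.3}$$

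*Proof.* The jumps of $U$ are bounded and the total intensity is at most $CU$. So (6.1) gives $\mathcal LU^q\le C_q-c_qU^q$. Thus $U$ has all stationary moments, and $\mathbb E[U_{\tau+t}^q\mid\mathcal F_\tau]\le C_qU_\tau^q$ for stopping times $\tau$. Compensating the sums over $\tau_q,\tau_{q-1},\dots,\tau_1$ in this order proves (6.2).

For (6.3), each neighbour of $\tau$ is either an endpoint of $(0,\Delta)$ or another jump time. Sum over all possible neighbours, apply (6.2) with $q\le3$, and use $\Delta\le1$. ∎

### 6.2 Proof of Proposition 2.2

Write $\langle x\rangle=\sqrt{1+x^2}$. Assumption 2.1 gives $\mathcal L\langle x\rangle\le C-c\langle x\rangle+K|Y|$. For two solutions $X,X'$ driven by the same $N$, set
$$V=\langle X\rangle+\langle X'\rangle+\frac{2K+1}\alpha\,U .$$
By (6.1), $\mathcal LV\le C-cV$, however the Brownian motions are coupled.

The process $(X,Y)$ is Feller (Dion, Lemler and Löcherbach, 2019, Proposition 2.9). The drift inequality therefore gives a stationary law, and $\mathbb E(|X_0|+|Y_0|)\le C$ under any such law. Gronwall's lemma then bounds $\mathbb E\sup_{[0,1]}|X|$.

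*Coupling with the same $N$.* Use independent Brownian motions until $X$ and $X'$ meet, and the same one afterwards. We have $\mathbb E[V_1\mid\mathcal F_0]\le\rho_0V_0+C_0$ with $\rho_0<1$. Put $R=2C_0/(1-\rho_0)$.

If $V_0\le R$, the probability of no jump in $[0,1]$ is bounded below. Given this event, two independent diffusions have exchanged their order at time $1$ with probability bounded below, by Lemma 7.1(iii). So the copies meet before time $1$ with probability at least some $p_0>0$.

As in Hairer and Mattingly (2011), choose $\delta>0$ with $\delta(\rho_0R+C_0)\le p_0/2$. The quantity $\mathbb E[(1+\delta V_1)\mathbf 1\{X_1\ne X_1'\}\mid\mathcal F_0]$ is at most $1-p_0/2$ if $V_0\le R$, and at most $1+\delta\frac{1+\rho_0}2V_0$ otherwise. In both cases it is at most $\rho(1+\delta V_0)$ for some $\rho<1$. By iteration, the copies have not met by time $t$ with probability at most $Ce^{-ct}\,\mathbb EV_0$.

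*Coupling from two states $(x,y)$ and $(x',y')$.* By the cluster representation (Hawkes and Oakes, 1974), the point processes can be built as $N^\circ+N^y$ and $N^\circ+N^{y'}$. Here $N^\circ$ starts from $Y_0=0$. The processes $N^y,N^{y'}$ are independent of it, have zero baseline, and start from $y,y'$.

By (6.1) with $\xi=0$, the mean number of points of $N^y+N^{y'}$ after time $t/2$ is at most $C(|y|+|y'|)e^{-ct}$. If there are none, both solutions are driven by $N^\circ$ after $t/2$. Apply the first coupling to the solutions driven by $N^\circ$ from that time on. The two systems then coincide on $[t,\infty)$ except with probability
$$C(1+|x|+|x'|+|y|+|y'|)e^{-\theta t}.$$
This gives uniqueness. Integrating against the stationary law and using the Markov property gives the covariance bound. ∎

### 6.3 Proof of Proposition 2.3

Identity (2.1) holds because $X_\tau=g(X_{\tau-})$ and $g$ is increasing.

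The set $\mathcal I\cap(0,1]$ has at most one element. It is nonempty with a probability $\gamma>0$ that depends only on the law of $N$. The measure $\mu=F(-1,dy)$ has mass $\gamma$, and $\int|y|\,\mu(dy)\le C$ by Proposition 2.2. Hence $\mu([-C',C'])\ge\gamma/2$ for some constant $C'$.

Conditioning on $N$ gives
$$F(u,dy)=\mu P_{1+u}\quad(u<0),\qquad dF_-=\mu P_1,\qquad F(u,dy)=(dF_+)P_u\quad(u\ge0). \tag{6.4}$$
Since $m>s$, Lemma 7.1(ii) bounds $\|F_-\|_s$ and $\|F(u,\cdot)\|_s$ for $-1/2\le u<0$. By Assumption 2.1.3, $F_+=F_-\circ g^{-1}$ also has bounded norm. Lemma 7.1(i) extends the bound to $u\ge0$.

Finally, Lemma 7.1(iii) bounds $F_-'$ from below on compact sets. The same follows for $F_+'$, because $g'\le1+K$. ∎

### 6.4 Proof of Theorem 3.1

Fix $z\in B$ and a sign. Put
$$\zeta_{k,j}=\sum_{\tau\in\mathcal I}\frac1{w_j}\phi\Big(\pm\frac{k\Delta-\tau}{w_j}\Big)\psi_j(z-X_{k\Delta}).$$
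At most one $\tau$ contributes to this sum. By stationarity and Campbell's formula,
$$\mathbb E\sum_{\tau\in\mathcal I}\varphi(k\Delta-\tau,X_{k\Delta})=\iint\varphi(u,y)F(u,dy)\,du \tag{6.5}$$
for bounded $\varphi$ supported in $\{|u|\le1\}$. For $j\ge1$, the function $\psi_j$ is supported in $[0,2^{-j}]$. It is orthogonal to polynomials of degree at most $m-1$, and so are its derivatives.

**Bound of the bias.** Let $\Gamma_j(u)=\int\psi_j(z-y)F(u,dy)$. By (6.5),
$$\mathbb E\zeta_{k,j}=\int\phi(t)\Gamma_j(\pm w_jt)\,dt .$$
Write $f(u,y)=\partial_yF(u,y)$. By (6.4) and Dynkin's formula, on each side of $0$,
$$\Gamma_j^{(m)}(u)=\int L^m[\psi_j(z-\cdot)](y)\,f(u,y)\,dy .$$

We have $L^m=\sum_{i=1}^{2m}d_i\partial^i$, where $d_i$ is a polynomial in $b$, $\sigma$ and their derivatives of order at most $2m-i$. So $d_i$ is $\mathcal C^i$. By Proposition 2.3, $d_if(u,\cdot)$ is Hölder of order $\min(i,s-1)$ on bounded sets, uniformly in $|u|\le1/2$.

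Let $j\ge1$. Subtract the Taylor polynomial of $d_if(u,\cdot)$ at $z$, and use $\|\psi_j^{(i)}\|_1\le C2^{j(i-1)}$. This gives
$$|\Gamma_j^{(m)}(u)|\le C\sum_{i=1}^{2m}2^{j(i-1-\min(i,s-1))}\le C2^{j(2m-s)} .$$
The bound also holds for $j=0$, since $\psi_0'$ has compact support.

Taylor's formula in $u$ and the vanishing moments of $\phi$ now yield
$$|\mathbb E\zeta_{k,j}-\Gamma_j(0\pm)|\le Cw_j^m2^{j(2m-s)}=C\,2^{-Js}\,2^{-(J-j)(m(2-p)-s)} .$$
Because $m(2-p)>s$, the sum over $j$ is $O(2^{-Js})$. Moreover,
$$\sum_{j=0}^J\Gamma_j(0\pm)=\int\phi(t)F_\pm(z-2^{-J}t)\,dt=F_\pm(z)+O(2^{-Js}).$$
Therefore
$$|\mathbb E\widehat F_\pm(z)-F_\pm(z)|\le C2^{-Js}. \tag{6.6}$$

**Bound of the variance.** Since $f$ is bounded and $F(u,\cdot)\le1$, formula (6.5) gives
$$\mathbb E|\zeta_{k,j}|\le C2^{-j},\qquad\mathbb E\zeta_{k,j}^2\le C2^{-j}/w_j .$$
Let $k<k'$, and let $\tau,\tau'$ be the isolated times contributing to $\zeta_{k,j}$ and $\zeta_{k',j}$. They can be equal only if $(k'-k)\Delta\le w_j$.

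If they differ, then $\tau'>\tau+1$. The interval of length $1/2$ that ends at $\min(\tau',k'\Delta)$ then lies after $k\Delta$ and has no jump in its interior. Use Lemma 7.1(ii) on this interval and, for the sign $+$, the bound $g'\ge1/K$ followed by Lemma 7.1(i). This shows that $X_{k'\Delta}$ has a density bounded by $C$ given $N$ and $X_{k\Delta}$. In the same way, $X_{k\Delta}$ has a bounded density given $N$. Hence
$$\mathbb E\big[|\psi_j(z-X_{k\Delta})\psi_j(z-X_{k'\Delta})|\;\big|\;N\big]\le C4^{-j},$$
which is trivial for $j=0$. Summing over $\tau<\tau'$ with (6.2), we obtain
$$|\mathrm{Cov}(\zeta_{k,j},\zeta_{k',j})|\le C\frac{2^{-j}}{w_j}\mathbf 1\{|k-k'|\Delta\le w_j\}+C4^{-j}.$$

We use this bound when $|k-k'|\Delta\le3+3\theta^{-1}\ln n$. For larger lags, note that $|\zeta_{k,j}|\le C4^J\le Cn$ and that $\zeta_{k,j}$ depends only on the process within distance $3/2$ of $k\Delta$. By Proposition 2.2, these covariances sum over $k'$ to at most $C/(n\Delta)\le C2^{-j}/\Delta$. Since $|\mathcal K|\ge n/2$,
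$$\mathrm{Var}\Big(\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\zeta_{k,j}\Big)\le\frac Cn\Big(\frac{2^{-j}}{w_j}+\frac{2^{-j}\ln n}\Delta\Big)=C\Big(\frac{2^J}n2^{-(p-1)(J-j)}+2^{-j}\frac{\ln n}T\Big).$$
Because $p>1$, the standard deviations sum geometrically in $j$. Thus
$$\mathrm{Var}\,\widehat F_\pm(z)\le C\Big(\frac{2^J}n+\frac{\ln n}T\Big). \tag{6.7}$$

**Inversion.** Let $e_\pm=|\widehat F_\pm-F_\pm|$. For $x\in A$ we have $g(x)=\min B+\mathrm{Leb}\{z\in B:z<g(x)\}$. By Proposition 2.3, the indicators of $\{z<g(x)\}$ and $\{\widehat F_+(z)<\widehat F_-(x)\}$ agree outside
$$E_x=\{z\in B:\ c|z-g(x)|\le e_+(z)+e_-(x)\}.$$
Every measurable set $E$ and every point $z_0$ satisfy $\mathrm{Leb}(E)^2\le4\int_E|z-z_0|\,dz$. Hence
$$\|\widehat a_J-a\|^2\le4\int_A\int_B|z-g(x)|\Big(\mathbf 1\{c|z-g(x)|\le2e_-(x)\}+\mathbf 1\{c|z-g(x)|\le2e_+(z)\}\Big)dz\,dx .$$
Integrate the first term in $z$, and the second in $x$ using $g'\ge1/K$. This gives
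$$\|\widehat a_J-a\|^2\le C\int_Ae_-^2+C\int_Be_+^2 .$$
The theorem follows from (6.6) and (6.7). ∎

### 6.5 Proof of Corollary 3.2

Let $J^*$ be the smallest level with $2^{J^*}\ge n^{1/(2s+1)}$. Then $4^{J^*}\le n$. For admissible $J\ge J^*$, Theorem 3.1 gives $\mathbb E\|\widehat a_J-a\|^2\le C\,\mathrm{pen}(J)/(\ln n)^2$.

By Markov's inequality and a union bound, with probability at least $1-C/\ln n$ we have $\|\widehat a_J-a\|^2\le\mathrm{pen}(J)/4$ for all these $J$. On this event $\widehat J\le J^*$, so $\|\widehat a_{\widehat J}-a\|\le\frac32\mathrm{pen}(J^*)^{1/2}$. ∎

### 6.6 Additional results

From now on $b(x)=-2x$ and $\sigma=1$. Fix a nonzero $\eta\in\mathcal C_c^\infty((0,1))$ with $|\eta|,|\eta'|,|\eta''|\le1$. For small $h$, put $D=\lfloor\mathrm{Leb}(A)/h\rfloor$, $x_i=\min A+(i-1)h$ and $\varepsilon=c_0h^s$. The hypotheses are
$$a_\omega=\bar a_\omega',\qquad\bar a_\omega(x)=\varepsilon h\sum_{i=1}^D\omega_i\,\eta\Big(\frac{x-x_i}h\Big),\qquad\omega\in\{0,1\}^D .$$
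For $c_0$ small they belong to $\Theta_0$. Dropping the index $\omega$, they satisfy
$$|\bar a|\le\varepsilon h,\qquad|a|\le\varepsilon,\qquad|a'|\le\varepsilon/h\le1/2 .$$
Two hypotheses at Hamming distance at least $D/8$ satisfy $\|a_\omega-a_{\omega'}\|^2\ge c\varepsilon^2$. Let $\mathbb P_a$ be the law of the data. By Lemma 7.2, the minimax risk is at least $c\varepsilon^2$ as soon as
$$\max_\omega\mathrm{KL}(\mathbb P_{a_\omega},\mathbb P_0)\le D/100. \tag{6.8}$$

The next lemma measures the effect of a single jump. Recall that $\kappa(t)=h/(h^2+t)$, so that
$$\int_0^1\kappa^2\le1,\qquad\int_0^1\kappa=h\ln(1+h^{-2}). \tag{6.9}$$

**Lemma 6.2.** *Let $u,v\in(0,1]$. Let $R_a$ be the law at time $v+u$ of the process started from a given point, with a single jump at time $v$. The following bounds hold uniformly in the starting point.*

*(i) $\mathrm{KL}(R_a,R_0)\le C\varepsilon^2\big(h^{-2}+(u+v)^{-1}\big)$.*

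*(ii) If $u+v\ge10h^2$, then $\chi^2(R_a,R_0)^{1/2}\le C\varepsilon\big(\kappa(u)+\kappa(v)\big)$.*

*Proof.* After multiplication by $e^{2u}$, the final position is $S+a(S)+Z$. Here $S$ and $Z$ are independent Gaussian variables with variances $(1-e^{-4v})/4\in[v/5,v]$ and $(e^{4u}-1)/4\in[u,14u]$. We may therefore assume $S\sim\mu=\mathcal N(x,v)$ and $Z\sim\mathcal N(0,u)$, with $\max(u,v)\ge h^2$ in (ii).

(i) Conditioning on $S$ gives $\mathrm{KL}\le\varepsilon^2/(2u)$. A change of variables and Gaussian integration by parts also give
$$\mathrm{KL}\le\mathrm{KL}(\mu\circ g^{-1},\mu)=\mathbb E\Big[a'(S)-\ln(1+a'(S))+\frac{a(S)^2}{2v}\Big]\le\frac{\varepsilon^2}{h^2}+\frac{\varepsilon^2}{2v}.$$
Take the smaller of the two bounds.

(ii) If $v\le h^2\le u$, conditioning on $S$ gives $\chi^2\le e^{\varepsilon^2/u}-1\le C\varepsilon^2/h^2$. This suffices because $\kappa(v)\ge1/(2h)$.

Now let $v\ge h^2$. For $t\in[0,1]$, let $\ell_t$ be the density of $S+ta(S)$ with respect to $\mu$. By a change of variables,
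$$|\ln\ell_t(y)|\le\frac{2\varepsilon}h+\frac{\varepsilon|y-x|}v+\frac{\varepsilon^2}{2v}\le\frac{C\varepsilon}h\Big(1+\frac{|y-x|}{\sqrt v}\Big).$$
Hence $\|\ell_t-1\|_{\mathbb L^2(\mu)}\le C\varepsilon/h$. Since convolution decreases $\chi^2$, this settles the case $u\le h^2$.

It remains to treat $u,v\ge h^2$. Let $\varphi$ be bounded with $\int\varphi^2dR_0\le1$, and put $\Psi(y)=\mathbb E\varphi(y+Z)$. Differentiating the Gaussian kernel and using Cauchy–Schwarz gives
$$\|\Psi'\|_{\mathbb L^2(\mu)}\le u^{-1/2},\qquad\|\Psi''\|_{\mathbb L^2(\mu)}\le\sqrt2/u .$$
By Taylor's formula, $\int\varphi\,d(R_a-R_0)$ differs from $\mathbb E[a(S)\Psi'(S)]$ by at most
$$\varepsilon^2\sup_t\int|\Psi''|\,\ell_t\,d\mu\le C\varepsilon^2/u\le C\varepsilon h/u .$$
Since $a=\bar a'$, integration by parts gives
$$\big|\mathbb E[a(S)\Psi'(S)]\big|=\Big|\mathbb E\Big[\bar a(S)\Big(\frac{S-x}v\Psi'(S)-\Psi''(S)\Big)\Big]\Big|\le\varepsilon h\Big(\frac1{\sqrt{uv}}+\frac{\sqrt2}u\Big).$$
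Taking the supremum over $\varphi$ yields $\chi^2(R_a,R_0)^{1/2}\le C\varepsilon h(1/u+1/v)$, which proves (ii). ∎

**Lemma 6.3.** *Suppose that an interval of length $t\le1$ contains $\nu$ jumps. Given $N$ and the initial position, the final position has a density bounded by $C^{1+\nu}t^{-1/2}$. Moreover,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}_a(X_0\mid N),\mathcal N(0,1/4)\big)\le C .$$

*Proof.* The interval has a jump-free part of length at least $t/(\nu+1)$. At its end the density is at most $C\sqrt{(\nu+1)/t}$. Each later jump multiplies the supremum of the density by at most $2$, and the diffusion multiplies it by at most $e^2$ in total.

Apply this to $(-1,0)$. The expected divergence is at most $C\,\mathbb E(1+\nu+X_0^2)$. This is bounded by (6.2), since
$$X_0=\int_{-\infty}^0e^{2t}dW_t+\sum_{\tau\le0}e^{2\tau}a(X_{\tau-}).\qquad∎$$

### 6.7 Proof of Theorem 4.1

Add to the data the value of $X$ at the midpoint of any two consecutive jump times that lie in the same sampling interval. This can only increase the divergence.

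Given $N$, whose law does not depend on $a$, the enlarged sample is a Markov chain. Each transition contains at most one jump, and those without a jump do not depend on $a$. The transition containing $\tau$ is the one of Lemma 6.2, with $v\in[v_\tau/2,v_\tau]$ and $u\in[u_\tau/2,u_\tau]$. Use part (ii) if $u+v\ge10h^2$ and part (i) otherwise. Its divergence is at most
$$C\varepsilon^2\Big(\kappa(u_\tau)^2+\kappa(v_\tau)^2+\frac1{u_\tau+v_\tau}\Big).$$

By (6.3) and (6.9), the expected sum of these terms over one sampling interval is at most $C\varepsilon^2$. The chain rule and Lemma 6.3 give
$$\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le C+Cn\varepsilon^2 .$$
For $h=n^{-1/(2s+1)}$ we have $n\varepsilon^2=c_0^2/h$. So (6.8) holds for $c_0$ small and $n$ large. ∎

### 6.8 Proof of Theorem 4.2

Fix a small $\iota>0$ and put $h=n^{-(1+5\iota)/(2s+3)}$. In this proof, constants may also depend on $\Delta$ and $\iota$.

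**Reduction to one interval.** The law of the counts does not depend on $a$. Under $a=0$, the process $X$ is an Ornstein–Uhlenbeck process independent of $N$. Apply the chain rule to the samples, given all the counts. The initial term is at most $C$, by Lemma 6.3 and convexity. In each other term, convexity allows us to condition on more information.

Translate the interval in question to $(0,\Delta)$, and let $T'$ be the translated horizon. Denote the jump times in this interval by $\tau_1<\dots<\tau_\nu$, and put
$$\tau_0=0,\qquad\tau_{\nu+1}=\Delta,\qquad\delta_j=\tau_{j+1}-\tau_{j-1}.$$
Let $\mathcal G$ be generated by the past of $(X,N)$ at time $0$, the points of $N$ in $[\Delta,T']$, and the sequence of types of the $\nu$ jumps.

Let $q_j$ be the density of the position at time $\Delta$, given $X_0$ and $N$, when only the first $j$ jumps are executed. Put $\bar q_j=\mathbb E[q_j\mid\mathcal G]$. Then $\bar q_0=q_0$ is the transition density under $a=0$, and $\bar q_\nu$ is the density of $X_\Delta$ given $\mathcal G$. We must bound $\mathbb E\,\mathrm{KL}(\bar q_\nu,q_0)$ uniformly in $T'$.

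**Conditional law of one jump time.** Set
$$\Lambda=1+\nu+\sum_{\tau\in\mathcal T\cap[\Delta,T']}e^{-\alpha(\tau-\Delta)} .$$
This variable is $\mathcal G$-measurable. By (6.2), all its moments are bounded uniformly in $T'$.

Let $\mathcal G_j=\mathcal G\vee\sigma(\tau_i:i\ne j)$. Given $\mathcal G_j$, the time $\tau_j$ has a density $\rho_j$ on $(\tau_{j-1},\tau_{j+1})$. It is proportional to the likelihood of the point process (Daley and Vere-Jones, 2003, Section 7.3),
$$\prod_{\tau\in\mathcal T\cap(0,T']}\lambda_\tau^{(\mathrm{type}(\tau))}\,\exp\Big(-\int_0^{T'}\sum_i\lambda^{(i)}_t\,dt\Big).$$

Differentiate the logarithm of this expression in $\tau_j$. The factor at $\tau_j$ and the exponential contribute at most $C$ in absolute value. Each later point $\tau$ contributes at most $Ce^{-\alpha(\tau-\tau_j)}$, because the intensities are bounded below. Hence $|\rho_j'|\le C\Lambda\rho_j$, and
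$$\sup\rho_j\le\frac1{\delta_j}+\int|\rho_j'|\le\frac{C\Lambda}{\delta_j}. \tag{6.10}$$

**Bound of the Hellinger distance.** Write $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. It is jointly convex and is bounded by both $\mathrm{KL}$ and $\chi^2$.

Condition on $\mathcal G_j$ and on $X_{\tau_{j-1}}$. This leaves the law of $\tau_j$ equal to $\rho_j$. Executing $j-1$ jumps gives the law $R_0$ of Lemma 6.2, which does not depend on $\tau_j$. Executing $j$ jumps gives the mixture under $\rho_j$ of the laws $R_a$, with $v=\tau_j-\tau_{j-1}$ and $u=\Delta-\tau_j$. Note that $u+v\ge\delta_j$.

If $\delta_j\ge10h^2$, apply Minkowski's inequality in $\mathbb L^2(R_0)$, then Lemma 6.2(ii), (6.9) and (6.10). The square root of the $\chi^2$ divergence of the mixture from $R_0$ is at most
$$C\varepsilon\int\big(\kappa(\Delta-t)+\kappa(t-\tau_{j-1})\big)\rho_j(t)\,dt\le\frac{C\Lambda\,\varepsilon h\ln n}{\delta_j}.$$
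If $\delta_j<10h^2$, Lemma 6.2(i) bounds the Kullback–Leibler divergence of the mixture by $C\varepsilon^2/\delta_j$.

Combining the two cases and using joint convexity,
$$d_H^2(\bar q_j,\bar q_{j-1})\le C\Lambda^2\varepsilon^2h^2(\ln n)^2\;\mathbb E\Big[\frac1{\delta_j(\delta_j+h^2)}\;\Big|\;\mathcal G\Big].$$
The triangle inequality gives $d_H^2(\bar q_\nu,q_0)\le\Lambda\sum_jd_H^2(\bar q_j,\bar q_{j-1})$. By (6.3),
$$\mathbb E\sum_{j=1}^\nu\frac1{\delta_j(\delta_j+h^2)}\le C\ln n .$$
On $\{\Lambda>n^\iota\}$, an event of probability $O(n^{-2})$, we use $d_H^2\le2$. Altogether,
$$\mathbb E\,d_H^2(\bar q_\nu,q_0)\le Cn^{4\iota}\varepsilon^2h^2+Cn^{-2}. \tag{6.11}$$

**Bound of the Kullback–Leibler divergence.** We truncate the likelihood ratio as in Wong and Shen (1995). Put $\ell=\ln(\bar q_\nu/q_0)(X_\Delta)$. By Lemma 6.3,
$$\ell\le C(1+\nu)+C(X_\Delta-e^{-2\Delta}X_0)^2 .$$
The last difference is a Gaussian variable plus a term bounded by $\nu\varepsilon$. So the positive part of $\ell$ has bounded moments of every order.

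For $t\ge1$ and $0\le x\le e^t$ we have $x\ln x-x+1\le Ct(\sqrt x-1)^2$. Taking $t=n^\iota$ and using (6.11),
$$\mathbb E\,\mathrm{KL}(\bar q_\nu,q_0)\le Cn^\iota\,\mathbb E\,d_H^2(\bar q_\nu,q_0)+\mathbb E\big[\ell\,\mathbf 1\{\ell>n^\iota\}\big]\le Cn^{5\iota}\varepsilon^2h^2+\frac Cn .$$
Summing over the $n$ intervals gives
$$\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le C+Cc_0^2\,n^{1+5\iota}h^{2s+2}=C+Cc_0^2/h .$$
So (6.8) holds for $c_0$ small and $n$ large. The minimax risk is at least $c\,n^{-2s(1+5\iota)/(2s+3)}$, and $\iota$ is arbitrarily small. ∎

## 7 Appendix: theoretical results

### 7.1 Estimates for scalar diffusions

**Lemma 7.1.** *Let $b,\sigma$ satisfy Assumption 2.1. Let $\mu$ be a finite measure with distribution function $G$, and let $G_t$ be the distribution function of $\mu P_t$. For $0<t\le1$:*

*(i) $\|G_t\|_s\le C\|G\|_s$ and $\|G_t'\|_\infty\le C\|G'\|_\infty$;*

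*(ii) $\|G_t^{(i)}\|_\infty\le Ct^{-i/2}\mu(\mathbb R)$ for $i\le m$;*

*(iii) for every $R$, the transition density at time $1$ is at least $c_R>0$ on $[-R,R]^2$.*

These estimates are classical. We indicate why the constants are uniform over $\Theta$.

By the duality of Siegmund (1976), $G_t(y)=Q_tG(y):=\mathbb E\,G(\widetilde X_t^y)$. Here $\widetilde X^y$ starts at $y$ and has volatility $\sigma$ and drift $\sigma\sigma'-b$. The derivatives of these coefficients are bounded up to order $2m-1\ge m+1$. So the first $m$ derivatives of the flow $y\mapsto\widetilde X_t^y$ have moments bounded in terms of $K$ and $m$ (Kunita, 1990, Section 4.6). The chain rule gives (i).

The formula of Elworthy and Li (1994) reads
$$(Q_t\varphi)'(y)=\frac1t\,\mathbb E\Big[\varphi(\widetilde X_t^y)\int_0^t\frac{\partial_y\widetilde X_r^y}{\sigma(\widetilde X_r^y)}\,dW_r\Big].$$
Differentiating it $i-1$ times gives $\|(Q_t\varphi)^{(i)}\|_\infty\le Ct^{-1/2}\sum_{l<i}\|\varphi^{(l)}\|_\infty$. Iterating with the semigroup property gives (ii).

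After the Lamperti transform, the transition density is a Gaussian density multiplied by an explicit positive factor and by an exponential moment of a Brownian bridge (Dacunha-Castelle and Florens-Zmirou, 1986). The functions involved are locally bounded in terms of $K$. Restricting to bridges that stay in a bounded interval gives (iii).

### 7.2 Fano's lemma

The following statement combines Lemma 2.9 and Theorem 2.5 of Tsybakov (2009).

**Lemma 7.2.** *Let $D\ge8$, and consider parameters $a_\omega$ with laws $\mathbb P_\omega$, for $\omega\in\{0,1\}^D$. Suppose that $\|a_\omega-a_{\omega'}\|\ge\delta$ whenever $\omega$ and $\omega'$ differ in at least $D/8$ coordinates. Suppose also that $\mathrm{KL}(\mathbb P_\omega,\mathbb P_0)\le D/100$ for all $\omega$. Then*
$$\inf_{\widehat a}\max_\omega\mathbb E_\omega\|\widehat a-a_\omega\|^2\ge c\,\delta^2$$
*for a numerical constant $c>0$.*
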